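# All-to-All Encode Beyond Linear Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In all-to-all encode, $K$ processors with $p$ ports each multiply their data, one element of $\mathbb F_q$ per processor, by a known matrix. Wang and Raviv showed that universal linear algorithms have communication cost at least $\sqrt{2K}/p-O(1)$ field elements. We show that linearity is essential to this bound. Let $q=r^m$, with $p$ and $r$ fixed. The optimal cost of universal algorithms that are linear over the subfield $\mathbb F_r$ is $\Theta(\sqrt{K/m}+\log K)$, and it is $(1+o(1))\sqrt{2K/m}/p$ when $m=o(K/\log^2K)$. For every $q\ge4$, prime or not, a nonlinear algorithm has cost $O(\sqrt{K/\log q}\cdot\log\log q)$ once $K$ is large enough in terms of $q$. We also address the question of Wang and Raviv on Moore matrices. For fixed $p$ and $r$, almost every Moore matrix requires cost $\Omega(\sqrt K)$ even from linear algorithms tailored to it, whereas subfield-linear coding computes all Moore matrices at the optimal cost $\Theta(\log K)$.

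## I. Introduction

When the data of a coded storage or computation system originates at many nodes, encoding it is a communication task. Wang and Raviv [1] isolated the following operation as the core of this task, and later based a general framework for decentralized encoding on it [2].

**Definition 1 (All-to-all encode [1]).** Each of $K$ processors holds a packet $x_k\in\mathbb F_q$, and all of them know a matrix $A\in\mathbb F_q^{K\times K}$. An algorithm *computes* $A$ if, for all values of the packets, processor $k$ ends with $\widetilde x_k$, where
$$(\widetilde x_0,\ldots,\widetilde x_{K-1})=(x_0,\ldots,x_{K-1})\cdot A .$$

We use the fully connected synchronous network of [1], [3]. In each round, a processor sends at most one message and receives at most one message on each of its $p$ ports. A message is a string of elements of $\mathbb F_q$, and local computation is free. There are two measures of cost:

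- $C_1$: the number of rounds.
- $C_2$: the sum, over all rounds, of the length of the longest message of the round.

The *scheduling* of an algorithm lists the endpoints and lengths of its messages, and never depends on the packets. The *coding scheme* determines the contents of the messages and the outputs. A *universal* algorithm computes all matrices with one scheduling, while a *specific* algorithm is designed entirely for one matrix.

The algorithms in [1], [2] are *linear*: every transmitted element and every output is an $\mathbb F_q$-linear combination of the elements that the processor holds. Universal linear algorithms satisfy [1, Lemma 2]
$$C_2\ge \sqrt{2K}/p-O(1).\tag{1}$$
The prepare-and-shoot algorithm of [1] has $C_2=O(\sqrt K)$, and about $2\sqrt K/p$ when $K$ is an even power of $p+1$. Among universal linear algorithms, therefore, only a constant factor is at stake for fixed $p$.

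We keep the task, the network and the cost measures, and relax only the local operations. Let $q=r^m$, and view an element of $\mathbb F_q$ as $m$ *symbols* of $\mathbb F_r$. An algorithm is *$\mathbb F_r$-linear* if every transmitted or output symbol is an $\mathbb F_r$-linear combination of the symbols that the processor holds. A *general* algorithm may use any local functions. In both cases the entries of $A$ are arbitrary elements of $\mathbb F_q$, and $C_2$ is counted in whole elements of $\mathbb F_q$. We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base $2$.

### Our Contributions

- We give **split-and-volley**, a universal $\mathbb F_r$-linear algorithm. For fixed $p$, $r$ and $\varepsilon>0$, and for all $K$ and $m$, it has
$$C_2\le(1+\varepsilon)\frac{\sqrt{2K/m}}{p}+O(\log K)$$
and $C_1\le\log_{p+1}(K\min\{m,K\})+O(1)$ (Theorem 2). A lower bound matches the leading constant of $C_2$ and the order of its second term (Lemma 1).
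- We give a universal nonlinear algorithm with $C_2=O(\sqrt{K/\log q}\cdot\log\log q)$. It applies to every $q\ge4$, provided that $\log K\ge c(\log\log q)^3$ for an absolute constant $c$ (Theorem 3). Thus, for fixed $p$ and large $K$, the bound (1) can be beaten over every non-prime field and over every sufficiently large prime field.
- We prove a lower bound for *specific* linear algorithms with any number of rounds (Theorem 1). It gives $C_2\ge0.54\sqrt K/p-2$ for almost all Moore matrices, a family that [1] proposed for future study. For fixed $p$ and $r$, split-and-volley computes the same matrices with $C_2=O(\log K)$ (Theorem 4).

**Remark 1 (Source of the gain).** A processor that receives and sends $C$ field elements, one after another, chooses about $C^2/2$ coefficients in $\mathbb F_q$. Working with symbols, it chooses about $(mC)^2/2$ coefficients in $\mathbb F_r$, which carry $m$ times as much information. The difficulty is to make almost all of this information count towards the prescribed matrix $A$.

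## II. Related Works

The closest works are [1] and its extended version [2]. To our knowledge, prepare-and-shoot is the best published universal algorithm. For specific matrices, these works give only the lower bound $\log_{p+1}K$. Packets from an extension field appear in [2, Remark 2], but the matrix there lies in the base field and the linear algorithm is run unchanged.

Linear coding is known to be insufficient in some networks [4]. A closer analogy is the repair of Reed–Solomon codes, where bandwidth is saved by subfield-linear schemes [5] and, over prime fields, by nonlinear ones [6]. Fast centralized encoding with Moore matrices is studied in [7], [8].

Several of our tools are classical. The partition of a matrix into a grid of tiles is standard in parallel computing [9], and the products of a bilinear algorithm are distributed among processors in [10], among others. Lemma 3 is a version of the theorem of Brockett and Dobkin [11] that thin matrix products need only $1+o(1)$ multiplications per entry of the large matrix. We prove it because we need control of the linear forms; the subset pattern in the proof is the one used in coded caching [12]. Lemma 4 is an unbalanced variant of the Chudnovsky–Chudnovsky multiplication algorithm [13], and Lemma 5 uses the routing of Bruck *et al.* [3].

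Theorem 1 is in the tradition of hardness results for polynomials with 0–1 coefficients [14]. Its proof adds weights to the linear algebra argument of Rónyai, Babai and Ganapathy [15].

## III. Lower Bounds

We first adapt the counting argument of [1, Lemma 2] to symbols.

**Lemma 1.** *Every universal $\mathbb F_r$-linear algorithm has $C_2\ge(\sqrt{2K/m}-2)/p$. Moreover, if $A$ has a row without zeros, then every general algorithm that computes $A$ has $C_1,C_2\ge\log_{p+1}K$.*

*Proof.* Replace a round whose longest message has $d$ symbols by $d$ *steps*, in each of which a port carries at most one symbol. There are $T=mC_2$ steps. At most $Kp$ symbols are sent in step $t$, and each is a combination of at most $m+p(t-1)$ symbols. Each of the $Km$ output symbols is a combination of at most $m+pT$ symbols. The number of coefficients is therefore at most
$$Kp\sum_{t=1}^T\bigl(m+p(t-1)\bigr)+Km(m+pT)\le \frac K2(pT+2m)^2 .$$
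The $r^{mK^2}$ matrices need distinct coding schemes. Hence $(pT+2m)^2\ge2Km$, which is the first claim.

For the second claim, a packet influences at most $(p+1)^t$ processors after $t$ nonempty rounds, and some packet must influence all $K$ outputs. ∎

This count says little about a small family of matrices. For instance, there are at most $q^K$ Moore matrices, and a linear algorithm with $C_2=1$ already has more coding schemes than that. We need a count that does not depend on $q$.

**Lemma 2.** *Assign positive weights $w_1,\ldots,w_d\le W$ to $d$ variables. Let $F:\mathbb F_q^d\to\mathbb F_q^N$ be a polynomial map whose coordinates have weighted degree at most $W$. The number of points of $\mathbb F_r^N$ in the image of $F$ is at most*
$$e^d\left(1+\frac{(r-1)N}{d}\right)^{d}\prod_{i=1}^d\frac W{w_i}.$$

*Proof.* For each such point $z$, let
$$f_z=\prod_{j=1}^N\ \prod_{c\in\mathbb F_r\setminus\{z_j\}}(F_j-c).$$
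This polynomial is nonzero on the preimage of $z$, and vanishes on the preimages of all other points of $\mathbb F_r^N$. The polynomials $f_z$ are thus linearly independent. Their number is at most the number of monomials of weighted degree at most $(r-1)NW$.

Translate the cube $[0,1)^d$ by the exponent vector of each such monomial. The translates are disjoint and lie in the simplex
$$\Bigl\{y\ge0:\ \sum_iw_iy_i\le((r-1)N+d)W\Bigr\},$$
whose volume is $((r-1)N+d)^dW^d/(d!\prod_iw_i)$. The claim follows from $d!\ge(d/e)^d$. ∎

Define
$$\theta_r=\frac{\ln r}{4+\ln r}.$$
Then $\theta_r>1/7$ and $\sqrt{2\theta_r}>0.54$ for all $r\ge2$, and $\theta_r\to1$ as $r\to\infty$.

**Theorem 1.** *Let $A\in\mathbb F_q^{K\times K}$ be invertible, and let $Z$ be uniformly distributed in $\mathrm{GL}_K(\mathbb F_r)$. With probability at least*
$$1-4(K+1)^{K\sqrt{2K}}e^{-K^2/50},$$
*every linear algorithm that computes $AZ$ has $C_2>\sqrt{2\theta_rK}/p-2$.*

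*Proof.* Let $T=\lfloor\sqrt{2\theta_rK}/p\rfloor-2$, which we may assume is nonnegative. Put $W=T+1$ and $N=K^2$. A linear algorithm with $C_2\le T$ can be run in $T$ steps, in each of which a port carries at most one element of $\mathbb F_q$. Its scheduling names a sender, or none, for each receiver, port and step. There are at most $(K+1)^{KpT}\le(K+1)^{K\sqrt{2K}}$ such schedulings. Fix one of them.

Give time $0$ to the initial packets, time $t$ to the elements sent in step $t$, and time $W$ to the outputs. Regard the coefficient with which an element of time $s$ enters an element of time $t>s$ as a variable of weight $t-s$. For each pair $s<t$ there are at most $Kp^2$ such variables, and we add unused ones to make this number exact. The total is
$$d=Kp^2\,W(W+1)/2\le\theta_rN .$$

An entry of the computed matrix is a sum, over paths from an input to an output, of the product of the variables on the path. The weights along a path add up to $W$. Hence Lemma 2 applies to the map $F$ that sends the coefficients to $A^{-1}$ times the computed matrix. This scheduling can compute $AZ$ only if $Z$ lies in the image of $F$.

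Using $t!\ge(t/e)^t$, we get
$$\sum_{i=1}^d\ln\frac W{w_i}=Kp^2\sum_{t=1}^W\ln\frac{W^t}{t!}\le Kp^2\sum_{t=1}^W\Bigl(t+t\ln\frac Wt\Bigr)\le\frac32d .$$
For the last step, $t\ln(W/t)$ is concave and vanishes at $0$ and $W$, so its sum is at most its integral $W^2/4$.

The image of $F$ therefore contains at most $\bigl(e^{5/2}(1+(r-1)N/d)\bigr)^d$ matrices over $\mathbb F_r$. This expression increases with $d$, so we may replace $d$ by $\theta_rN$. Since $(1-1/r)/\ln r$ is decreasing,
$$1+\frac{r-1}{\theta_r}=r+\frac{4(r-1)}{\ln r}\le r\Bigl(1+\frac2{\ln2}\Bigr)<r\,e^{1.36}.$$
The number of matrices is thus at most
$$e^{\theta_rN(\ln r+3.86)}=r^Ne^{-0.14\,\theta_rN}\le r^Ne^{-N/50}.$$
Summing over the schedulings and using $|\mathrm{GL}_K(\mathbb F_r)|\ge r^N/4$ completes the proof. ∎

**Remark 2.** A path may contain as many as $W$ variables. With ordinary degrees, each variable would contribute a factor $W$ in place of $e^{3/2}$, and for fixed $p$ and $r$ the theorem would lose a factor of order $\sqrt{\log K}$.

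## IV. Split and Volley: An Optimal Subfield-Linear Algorithm

The algorithm has two phases. The *split* phase turns $A$ into a batch of matrices over $\mathbb F_r$ with only slightly more than $mK^2$ entries in total. The *volley* phase computes this batch, so that almost every coefficient counted in Lemma 1 accounts for one entry.

### A. The Split Phase

We need two identities. The first multiplies several vectors by a matrix with about as many products as a single vector requires.

**Lemma 3.** *Let $k\ge2$ and $s\ge1$. There are integers $16\le a\le(2k)^{2ks}$ and $\mu\le(1+2/k)^sa^2$, integer linear forms $\phi_\nu,\psi_\nu$, and integer matrices $\Gamma_\nu$, such that*
$$UM=\sum_{\nu=1}^\mu\phi_\nu(U)\,\psi_\nu(M)\,\Gamma_\nu$$
*for all $2^s\times a$ matrices $U$ and $a\times a$ matrices $M$ over any commutative ring. Each $\phi_\nu(U)$ is a sum of at most $k^s$ entries of $U$.*

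*Proof.* Let $b_0=4k^2$ and $a_0=\binom{b_0}{k-1}$. First let $U$ have two rows $u,u'$, and let $M$ be $a_0\times b_0$. Index the rows of $M$ by the $(k-1)$-subsets $T$ of $[b_0]$, and its columns by $j\in[b_0]$. With formal variables $v_j,v'_j$ marking the outputs, we must decompose the trilinear form
$$\sum_{T,j}M_{T,j}\,(u_Tv_j+u'_Tv'_j).\tag{2}$$

For $j\in T$, call the four products $u_Tv_j$, $u_Tv'_j$, $u'_Tv_j$, $u'_Tv'_j$ *auxiliary*. For a $k$-subset $S$ and $j\in S$, define
$$P_S=\Bigl(\sum_{i\in S}u_{S\setminus i}\Bigr)\Bigl(\sum_{i\in S}v_i\Bigr),$$
$$P_{S,j}=\Bigl(u'_{S\setminus j}+\sum_{i\in S\setminus j}u_{S\setminus i}\Bigr)\Bigl(-v'_j+\sum_{i\in S\setminus j}v_i\Bigr).$$
A term that pairs the row $S\setminus i$ with a column $i'\in S\setminus i$ is auxiliary. Hence, up to auxiliary products,
$$P_S-P_{S,j}=u_{S\setminus j}v_j+u'_{S\setminus j}v'_j .$$

Every bracket in (2) is therefore an integer combination of the products $P_S$, $P_{S,j}$ and the auxiliary ones. Collecting the coefficient of each product gives an identity of the required form, in which every first factor is a sum of at most $k$ entries of $U$. The number of terms is
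$$(k+1)\binom{b_0}k+4(k-1)a_0\le\Bigl(1+\frac1k\Bigr)a_0b_0+\frac{a_0b_0}k .$$

The identity is bilinear over $\mathbb Z$, so it remains valid for block matrices. Applying it recursively $s$ times handles $2^s$ rows and an $a_0^s\times b_0^s$ matrix. This takes at most $(1+2/k)^s$ terms per matrix entry, and the first factors are sums of at most $k^s$ entries. Finally, take $a=(a_0b_0)^s$ and cut an $a\times a$ matrix into blocks of size $a_0^s\times b_0^s$. ∎

The second identity expresses multiplication in $\mathbb F_q$ with almost no redundancy in one of the two factors. We use the tower of Garcia and Stichtenoth [16]: for every prime power $\ell$ and every $i\ge1$, there is a function field over $\mathbb F_{\ell^2}$ with genus at most $\ell^i$ and at least $(\ell-1)\ell^i$ rational places.

**Lemma 4.** *For every $r$ and $\delta>0$ there is an $L$ with the following property. For every $m$, there are $\mu_0\le(1+\delta)m$ linear forms $\chi_i:\mathbb F_{r^m}\to\mathbb F_r$, and $\mathbb F_r$-linear maps $\Lambda_i:\mathbb F_{r^m}\to\mathbb F_{r^m}$ of rank at most $L$, such that*
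$$xy=\sum_{i=1}^{\mu_0}\chi_i(y)\Lambda_i(x)\qquad\text{for all }x,y\in\mathbb F_{r^m}.$$

*Proof.* Choose an integer $\lambda$ with $(1+1/\lambda)(1+6/\lambda)\le1+\delta$, and a power $\ell\ge\lambda+8$ of $r$. Let $\mathbb E=\mathbb F_{\ell^2}$ have the basis $\omega_1,\ldots,\omega_\kappa$ over $\mathbb F_r$. If $m<\kappa\lambda^2\ell$, let the $\chi_i$ be the coordinates in any basis; the ranks are then $m$, which is bounded. Otherwise let $g$ be the largest power of $\ell$ with $\kappa\lambda^2g\le m$. Then $g\ge\ell$ and $m/g<\kappa\lambda^2\ell$.

We first multiply in the ring $R=\mathbb E[z]/(z^{(\lambda+1)g})$. Take a function field over $\mathbb E$ of genus at most $g$, with distinct rational places $P_0,P_\infty,P_1,\ldots,P_{(\lambda+6)g}$. Let $\mathcal L(d)$ be the Riemann–Roch space of $dP_\infty$. Let $\pi(f)\in R$ be the truncated expansion of $f$ in a local parameter $z$ at $P_0$.

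By the Riemann–Roch theorem, the first $j$ coefficients of the expansion of a function in $\mathcal L(j+2g-1)$ can be prescribed freely. Hence any $X,Y\in R$ can be written as
$$Y=\pi(\widehat Y),\qquad X=\sum_{l=0}^{\lambda}z^{lg}\pi(X_l),$$
where $\widehat Y\in\mathcal L((\lambda+3)g-1)$ depends linearly on $Y$, and each $X_l\in\mathcal L(3g-1)$ depends linearly on $X$. For the second formula, match $g$ coefficients at a time.

The products $X_l\widehat Y$ lie in $\mathcal L((\lambda+6)g-2)$. Evaluation at $P_1,\ldots,P_{(\lambda+6)g}$ is injective on this space, so on it $\pi(f)=\sum_jf(P_j)\Delta_j$ for some fixed $\Delta_j\in R$. Therefore
$$XY=\sum_{j=1}^{(\lambda+6)g}\widehat Y(P_j)\sum_{l=0}^\lambda X_l(P_j)\,z^{lg}\Delta_j .\tag{3}$$
Expanding each $\widehat Y(P_j)$ in the basis $\omega_t$ turns (3) into $\kappa(\lambda+6)g$ terms. Each term is an $\mathbb F_r$-linear form in $Y$ times an $\mathbb F_r$-linear map of $X$ of rank at most $\kappa(\lambda+1)$.

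Now represent $x,y\in\mathbb F_{r^m}$ by polynomials over $\mathbb F_r$ of degree less than $m$. Cut $x$ into $\lceil m/g\rceil$ pieces $X$ with $g$ coefficients each. Cut $y$ into pieces $y_t$ with $\lambda g$ coefficients each, and pack them, $\kappa$ at a time, into $\lceil m/(\kappa\lambda g)\rceil$ polynomials $Y=\sum_t\omega_ty_t$.

A product $XY$ has degree less than $(\lambda+1)g$, so it can be computed in $R$. Its $\omega_t$-coordinate is $Xy_t$. Thus $xy$ is an $\mathbb F_r$-linear function of all the products $XY$. Apply (3) to each of them, and for each $Y$ merge the terms that share a form. The number of terms is at most
$$\Bigl(\frac m{\kappa\lambda g}+1\Bigr)\kappa(\lambda+6)g\le\Bigl(1+\frac1\lambda\Bigr)\Bigl(1+\frac6\lambda\Bigr)m,$$
and the ranks are at most $\kappa(\lambda+1)\cdot\kappa\lambda^2\ell$. ∎

We now combine the two identities. Given $\delta$, take $L$ from Lemma 4. Choose $s\ge1$ with $2^s\ge L$, then $k\ge2$ with $(1+2/k)^s\le1+\delta$, and take $a$ from Lemma 3. Note that $a$ depends only on $r$ and $\delta$.

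Write $\Lambda_i(x)=\sum_{l=1}^{2^s}\xi_{il}(x)\beta_{il}$, with $\mathbb F_r$-linear forms $\xi_{il}$ and constants $\beta_{il}\in\mathbb F_q$. For $\mathbf y\in\mathbb F_q^a$ and $Y\in\mathbb F_q^{a\times a}$,
$$\mathbf yY=\sum_{i=1}^{\mu_0}(\beta_{il})_l\cdot\bigl(\xi_{il}(y_j)\bigr)_{l,j}\cdot\chi_i(Y),$$
where $\chi_i$ acts entrywise. The last two factors are matrices over $\mathbb F_r$ of sizes $2^s\times a$ and $a\times a$. Applying Lemma 3 to each of these products gives
$$\mathbf yY=\sum_{\nu=1}^{\mu}\Phi_\nu(\mathbf y)\,\Psi_\nu(Y)\,\boldsymbol\gamma_\nu ,\tag{4}$$
with $\mu\le(1+\delta)^2a^2m$. Here $\Phi_\nu$ and $\Psi_\nu$ are $\mathbb F_r$-linear forms, and $\boldsymbol\gamma_\nu\in\mathbb F_q^a$.

**Split phase:** Let $n=\lceil K/a\rceil$. Pad with zeros, and cut the input into blocks $\mathbf x_1,\ldots,\mathbf x_n$ of length $a$ and the matrix into $a\times a$ blocks $A_{ij}$. One processor of block $i$, its *owner*, gathers $\mathbf x_i$ along a binary tree. This takes $\lceil\log a\rceil$ rounds, with messages of at most $a$ elements. Define
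$$u_\nu=(\Phi_\nu(\mathbf x_i))_{i\in[n]},\qquad M_\nu=(\Psi_\nu(A_{ij}))_{i,j\in[n]}.$$
Owner $i$ knows the $i$-th entry of every $u_\nu$. By (4), the $j$-th output block is
$$\widetilde{\mathbf x}_j=\sum_{\nu=1}^\mu(u_\nu M_\nu)_j\,\boldsymbol\gamma_\nu .\tag{5}$$
It remains to deliver the $j$-th entry of every $u_\nu M_\nu$ to owner $j$. We call this *computing the batch*. Afterwards, each owner evaluates (5) and scatters the result along the same tree.

### B. The Volley Phase

The *load* of a procedure is the sum over its rounds of the longest message length, measured in a stated unit.

We begin with two routing operations between $G$ owners and a team of $\mu g\ge G$ *workers*, labeled $(\nu,c)\in\mathbb Z_\mu\times\mathbb Z_g$. A processor may be both an owner and a worker.

- In a *spread*, each owner has one item of each type $\nu$. Worker $(\nu,c)$ must learn all $G$ items of type $\nu$.
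- In a *collect*, each worker has one item, from an abelian group, for each owner. For every $\nu$, each owner must learn the sum of the items that the workers $(\nu,\cdot)$ have for it.

**Lemma 5.** *A spread or a collect can be performed in at most $\log_{p+1}(\mu g)+3$ rounds, with load at most $2G+2g+\mu(2+\log\mu)$ items.*

*Proof.* A spread has three parts. First, the owners send their items to distinct workers, using at most $\lceil G/g\rceil$ workers for each $c$. This takes one round with load $\mu$.

Second, an item of type $\nu'$ moves from $(\nu,c)$ to $(\nu',c)$. In round $t$ it advances by $\rho(p+1)^{t-1}$ through port $\rho$, where $\rho$ is the $t$-th digit of $(\nu'-\nu)\bmod\mu$ in base $p+1$. It stays in place if $\rho=0$. A worker always holds at most one item for each value of this difference, so each of the $\lceil\log_{p+1}\mu\rceil$ rounds has load at most $\mu$.

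Third, each worker $(\nu,c)$ broadcasts its bundle of at most $\lceil G/g\rceil$ items to the workers $(\nu,c+d)$, for $0<d<g$. If the leading digit of $d$ is $\rho$, in position $t$, then the bundle arrives in round $t$ through port $\rho$, from $(\nu,c+d-\rho(p+1)^{t-1})$. A message of round $t$ has at most $(p+1)^{t-1}$ bundles. The $\lceil\log_{p+1}g\rceil$ rounds thus have load at most $2g\lceil G/g\rceil\le2G+2g$.

Each item travels along a tree. Reversing all messages, and adding items where branches meet, performs a collect at the same cost. ∎

In prepare-and-shoot, a message carries either inputs or partial outputs. In the next procedure a message carries the sum of both. The resulting interference can be canceled in advance when the matrix is block triangular.

**Lemma 6.** *Let $R$ be a commutative ring, and let $p\mid D$. Suppose that $D^2$ processors are labeled by $\mathbb Z_D^2$, and that processor $(i,j)$ holds $u_{ij}^1,\ldots,u_{ij}^B\in R^w$. For any matrices $M^{b,c}_{ijkl}\in R^{w\times w}$, an $R$-linear procedure delivers to every processor $(k,l)$ the vectors*
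$$\sum_{b=1}^c\sum_{i,j}u^b_{ij}M^{b,c}_{ijkl},\qquad c\in[B].$$
*Its scheduling does not depend on the matrices. It takes $O(BD)$ rounds, and its load is at most $(B+1)Dw/p+2Bw\lceil\log D\rceil$ elements of $R$.*

*Proof.* Put $u^{B+1}_{jk}=0$. In stage $c=0,1,\ldots,B$, processor $(j,k)$ sends to each processor $(k,l)$ the vector
$$y^c_{jkl}=u^{c+1}_{jk}+\sum_{b=1}^c\sum_iy^{b-1}_{ijk}\,Q^{b,c}_{ijkl},\tag{6}$$
where the $w\times w$ matrices $Q^{b,c}_{ijkl}$ are chosen below. The sender has received the vectors $y^{b-1}_{ijk}$ in earlier stages. A stage consists of the $D$ permutations $(j,k)\mapsto(k,j+d)$, for $d\in\mathbb Z_D$. It therefore takes $D/p$ rounds of load $w$.

Next, for each $k$, the sums $\sum_ju^{c+1}_{jk}$ for $c\in[B]$ are accumulated at $(k,k)$ and then broadcast to all $(k,l)$. With binary trees this takes $2\lceil\log D\rceil$ rounds of load at most $Bw$. Processor $(k,l)$ outputs
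$$\sum_jy^c_{jkl}-\sum_ju^{c+1}_{jk}=\sum_{b=1}^c\sum_{i,j}y^{b-1}_{ijk}Q^{b,c}_{ijkl}=\sum_{b=1}^c\sum_{i,j}u^b_{ij}\bigl(Q^{b,c}_{ijkl}+E^{b,c}_{ijkl}\bigr).$$

The last expression comes from substituting (6) repeatedly. Each $E^{b,c}_{ijkl}$ is a sum of products of two or more matrices $Q^{b',c'}$, whose intervals $[b',c']$ partition $[b,c]$. In particular, it involves only matrices with $c'-b'<c-b$. We can thus set $Q^{b,c}_{ijkl}=M^{b,c}_{ijkl}-E^{b,c}_{ijkl}$ in order of increasing $c-b$. ∎

**Lemma 7.** *Fix $p$ and $\delta>0$. Let $K$ be sufficiently large and $n\le K/2$. Any batch of $\mu$ matrices in $\mathbb F_r^{n\times n}$ can be computed $\mathbb F_r$-linearly by $K$ processors in $\log_{p+1}(K\min\{\mu,K\})+O(1)$ rounds, with load at most*
$$\Bigl(\frac{\sqrt2\,n}K+\delta\Bigr)\frac{\sqrt{K\mu}}p+O(\mu\log K)$$
*symbols. The scheduling does not depend on the matrices, and all constants depend only on $p$ and $\delta$.*

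*Proof.* First assume that $\mu\le K/\log^2K$. In this case we prove the claim over any commutative ring. Let $B$ and $D$ be large constants with $p\mid D$, and put
$$h=\Bigl\lfloor\frac1D\sqrt{\frac K{2\mu}}\Bigr\rfloor,\qquad w=\Bigl\lceil\frac n{hD^2B}\Bigr\rceil,\qquad G=Bw .$$
As $K\to\infty$ we have $h\to\infty$, uniformly in $\mu$. Therefore
$$GD\le\Bigl(\frac{\sqrt2\,n}K+o(1)\Bigr)\sqrt{K\mu},\qquad 2\mu hD=(1-o(1))\sqrt{2K\mu}.\tag{7}$$
In particular, $G\le2\mu h$ for large $K$.

Pad the vectors to length $hD^2G$. Divide their coordinates into segments $(I,i,j)\in[h]\times\mathbb Z_D^2$, each made of $B$ pieces of length $w$. Every $M_\nu$ is thereby divided into tiles $(I,J)\in[h]^2$.

Write each tile as the sum of two parts. The part $+$ maps input pieces $b$ to output pieces $c\ge b$, and the part $-$ maps them to output pieces $c<b$. Both have the form required in Lemma 6, the second after reversing the order of the pieces. Assign $D^2$ workers $(\nu,I,J,\pm,i,j)$ to each part. This uses $2\mu h^2D^2\le K$ processors, which proceed as follows.

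1. The owners of each segment $(I,i,j)$ spread their entries to the $\mu\cdot2h$ workers with these labels.
2. Each group of $D^2$ workers applies Lemma 6 to its part.
3. The owners of each segment $(J,k,l)$ collect the results from the $\mu\cdot2h$ workers with these labels.

Within each of these steps, different instances have disjoint teams and disjoint sets of owners, so they run in parallel. Step 3 sums over $I$ and the sign, and hence delivers the entries of $u_\nu M_\nu$.

By Lemmas 5 and 6, the number of rounds is at most $2\log_{p+1}(2\mu h)+O(1)\le\log_{p+1}(K\mu)+O(1)$. The load is at most
$$GD\Bigl(\frac{1+1/B}p+\frac{2\lceil\log D\rceil}D\Bigr)+16\mu h+O(\mu\log K).$$
By (7), this is within the claimed bound when $B$ and $D$ are large enough.

Now let $\mu>\mu'=\lfloor K/\log^2K\rfloor$. Regard $t=\lceil\mu/\mu'\rceil$ matrices as a single matrix over the product ring $\mathbb F_r^t$. The first case, with $\mu'$ matrices, takes at most $2\log_{p+1}K+O(1)$ rounds. Its load is $O(\sqrt{K\mu'}+\mu'\log K)=O(\mu'\log K)$ ring elements, which is $O(\mu\log K)$ symbols. ∎

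**Volley phase:** Compute the batch produced by the split phase, using Lemma 7.

**Theorem 2.** *Fix $p$, $r$ and $\varepsilon>0$. For all $K\ge2$ and $m\ge1$, there is a universal $\mathbb F_r$-linear algorithm over $\mathbb F_{r^m}$ with*
$$C_1\le\log_{p+1}(K\min\{m,K\})+O(1),\qquad C_2\le(1+\varepsilon)\frac{\sqrt{2K/m}}p+O(\log K).$$
*The implied constants depend only on $p$, $r$ and $\varepsilon$.*

*Proof.* For bounded $K$, send every packet to every processor. Otherwise run split-and-volley, applying Lemma 7 with $\delta/a$ in place of $\delta$. Gathering and scattering add $O(1)$ to both measures. Since $n=\lceil K/a\rceil$ and $\mu\le(1+\delta)^2a^2m$, the number of rounds is as claimed, and the load of the volley phase is at most
$$(\sqrt2+\delta+o(1))(1+\delta)\frac{\sqrt{Km}}p+O(m\log K)$$
symbols. Packing $m$ symbols into each field element divides this by $m$, and rounding adds at most one element per round. It remains to take $\delta$ small enough. ∎

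**Remark 3.** By Lemma 1 and Theorem 2, for fixed $p$ and $r$ the least $C_2$ of a universal $\mathbb F_r$-linear algorithm is $\Theta(\sqrt{K/m}+\log K)$. It is $(1+o(1))\sqrt{2K/m}/p$ when $m=o(K/\log^2K)$. Over a fixed field, the algorithm is also optimal in $C_1$ up to an additive constant. For example, over $\mathbb F_{256}$ the optimum for $\mathbb F_2$-linear algorithms is $(\frac12+o(1))\sqrt K/p$.

## V. A Nonlinear Algorithm for Every Large Field

A prime field has no proper subfield, but its elements still have binary digits. By Lemma 3, the digits of the packets can be combined into small integers, which are cheap to transmit. Partial outputs remain full field elements, so we use tiles with many rows and few columns.

**Theorem 3.** *There is an absolute constant $c$ with the following property. For every prime power $q\ge4$, every $p$, and every $K$ with $\log K\ge c(\log\log q)^3$, there is a universal general algorithm over $\mathbb F_q$ with*
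$$C_1\le\log_{p+1}K+c(\log\log q)^3,\qquad C_2\le c\sqrt{\frac K{\log q}}\cdot\log\log q .$$

*Proof.* Let $s=\lceil\log\log q\rceil+1$. Write the coordinates of a field element over the prime field in binary. This uses at most $2\log q\le2^s$ digits. Hence there is a fixed row vector $\boldsymbol\beta\in\mathbb F_q^{2^s}$ such that every row vector $\mathbf y$ over $\mathbb F_q$ equals $\boldsymbol\beta\,U(\mathbf y)$, where $U(\mathbf y)$ is the $0$–$1$ matrix of its digits.

Apply Lemma 3 over $\mathbb F_q$ with $k=s$. Then $\mu\le e^2a^2$ and $\log a=O(s^3)$. Identity (4) holds with
$$\Phi_\nu(\mathbf y)=\phi_\nu(U(\mathbf y)),\qquad\Psi_\nu=\psi_\nu,\qquad\boldsymbol\gamma_\nu=\boldsymbol\beta\,\Gamma_\nu .$$
The split phase and (5) apply unchanged, because they do not use the linearity of $\Phi_\nu$.

The matrices $M_\nu$ now have entries in $\mathbb F_q$. The entries of $u_\nu$, however, are integers between $0$ and $s^s$, and so they fit in $s^2$ bits. With $\eta=s^2/\log q$, any $j$ of them fit in $\lceil\eta j\rceil$ field elements. Note that $2^{-s}\le\eta\le5$.

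If $c$ is large enough, then $a$, $\mu$ and $1/\eta$ are all at most $K^{1/10}$. Put
$$h_1=\bigl\lfloor\sqrt{\eta K/\mu}\bigr\rfloor,\qquad h_2=\bigl\lfloor\sqrt{K/(\eta\mu)}\bigr\rfloor .$$
Each floor loses at most a factor of two, so
$$n\le 2K/a\le K/4\le\mu h_1h_2\le K .$$
Cut every $M_\nu$ into $h_1\times h_2$ tiles, each with at most $\lceil n/h_1\rceil$ rows and $\lceil n/h_2\rceil$ columns, and give each tile to its own worker.

Spread each input segment to the $\mu h_2$ workers that need it. Each worker multiplies its segment by its tile over $\mathbb F_q$. Then collect each output segment from the $\mu h_1$ workers that contribute to it. Lemma 5 applies to both operations because $n\le\mu h_1h_2$.

Since $\sqrt\mu\le ea$, the spread has load
$$O(n/h_1+h_2+\mu\log\mu)=O(\sqrt{K/\eta})$$
small integers, and the collect has load
$$O(n/h_2+h_1+\mu\log\mu)=O(\sqrt{\eta K})$$
field elements. Gathering, scattering and rounding add $O(a\log a+\log K)$ elements. Hence $C_2=O(\sqrt{\eta K})$, as claimed. The number of rounds is at most $\log_{p+1}(\mu^2h_1h_2)+O(\log a)\le\log_{p+1}K+O(s^3)$. ∎

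**Remark 4.** Fix $p$. For large $K$, Theorem 3 covers every fixed field with $q\ge4$, and its improvement over (1) grows without bound with $q$. It also covers the range $K\le q\le K^{O(1)}$ that is typical of Reed–Solomon and Lagrange codes. There it gives $C_2=o(\sqrt K)$ for all matrices, with $C_1=(1+o(1))\log_{p+1}K$.

## VI. Computing Moore Matrices

Let $\boldsymbol\alpha=(\alpha_0,\ldots,\alpha_{K-1})$ consist of elements of $\mathbb F_{r^m}$ that are linearly independent over $\mathbb F_r$, so that $m\ge K$. The Moore matrix
$$\mathcal M(\boldsymbol\alpha)=\bigl(\alpha_j^{r^i}\bigr)_{0\le i,j<K}$$
is invertible, and plays the role for Gabidulin codes that the Vandermonde matrix plays for Reed–Solomon codes. Although it is described by only $K$ field elements, for linear algorithms it is typically as hard as an arbitrary matrix, up to a constant factor.

**Theorem 4.** *Fix $p$ and $r$, and let $K\to\infty$. Let $m\ge K$, and let $V$ be any $K$-dimensional $\mathbb F_r$-subspace of $\mathbb F_{r^m}$.*

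1. *For all but an $e^{-\Omega(K^2)}$ fraction of the ordered bases $\boldsymbol\alpha$ of $V$, every linear algorithm that computes $\mathcal M(\boldsymbol\alpha)$ has $C_2>\sqrt{2\theta_rK}/p-2$.*
2. *For every ordered basis $\boldsymbol\alpha$ of $V$, an $\mathbb F_r$-linear algorithm computes $\mathcal M(\boldsymbol\alpha)$ with $C_1\le2\log_{p+1}K+O(1)$ and $C_2=O(\log K)$. Both are optimal up to constant factors, even among general algorithms.*

*Proof.* The maps $x\mapsto x^{r^i}$ are $\mathbb F_r$-linear, so
$$\mathcal M(\boldsymbol\alpha Z)=\mathcal M(\boldsymbol\alpha)Z\qquad\text{for }Z\in\mathrm{GL}_K(\mathbb F_r).$$
As $Z$ varies, $\boldsymbol\alpha Z$ runs once through the ordered bases of $V$. The first claim follows from Theorem 1. The second follows from Theorem 2 with $m\ge K$, and from Lemma 1, since $\mathcal M(\boldsymbol\alpha)$ has no zero entries. ∎

**Remark 5.** As $r$ grows, the constant in the first claim tends to $\sqrt2$, and no larger constant is possible. Indeed, cutting any matrix into $3\times3$ blocks gives (4) over $\mathbb F_q$ itself, with $a=3$ and $\mu=9$. Lemma 7 then yields a linear algorithm with $C_2\le(1+o(1))\sqrt{2K}/p$.

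**Remark 6.** A systematic generator matrix of a $[2K,K]$ Gabidulin code has the form $[\,I\mid\mathcal M(\boldsymbol\alpha)^{-1}\mathcal M(\boldsymbol\alpha')\,]$. Replacing $\boldsymbol\alpha'$ by $\boldsymbol\alpha'Z$ multiplies its second block by $Z$. The same separation therefore holds for computing this block.

## VII. Discussion and Future Work

Our results are asymptotic, and the constants in the algorithms are large. We know no lower bound for general algorithms with an unrestricted number of rounds beyond $\log_{p+1}K$. In particular, we do not know whether nonlinear coding can beat (1) over $\mathbb F_2$, or whether the factor $\log\log q$ in Theorem 3 is needed for prime $q$. Finally, Theorem 4 does not identify a hard Moore matrix, and finding an explicit one with $m$ polynomial in $K$ is left open.
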